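# A Short Convergence Proof for Iteratively Reweighted Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iteratively Reweighted Nuclear Norm (IRNN) algorithm of Lu, Tang, Yan and Lin minimizes a smooth loss plus a concave penalty on singular values. Their main theorem says that the objective decreases, the steps tend to zero, and every accumulation point is stationary. We give an elementary proof for any number of blocks and for the whole class of penalties, including those with kinks or with infinite slope at zero. One inequality between function values gives the descent and shows that an accumulation point minimizes its own model. One orthogonal projection then gives stationarity. The proof needs no limits of matrix subgradients, no subdifferential formula for singular value functions, and no closed form for the subproblem.

## I. Introduction

Concave penalties on singular values promote low rank while shrinking large singular values less than the nuclear norm does. Lu, Tang, Yan and Lin [1], [2] study the problem

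$$
\min_X\ F(X)=\sum_{j=1}^p\sum_{i=1}^{m_j}g_j(\sigma_i(X_j))+f(X). \tag{1}
$$

Here $X=(X_1,\dots,X_p)$, $X_j\in\mathbb R^{m_j\times n_j}$ with $m_j\le n_j$, and singular values are listed in decreasing order. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|X\|_c^2=\sum_jc_j\|X_j\|^2$ for $c\in(0,\infty)^p$. The following assumptions hold throughout.

- **A1.** Each $g_j:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing.
- **A2.** The loss $f$ is differentiable, and for some $L\in(0,\infty)^p$ and all $X,Y$,
$$
|f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle|\le\tfrac12\|Y-X\|_L^2 .
$$

Their solver, IRNN with Parallel Splitting (IRNN-PS), is a matrix analogue of reweighted $L_1$ minimization [3]. IRNN is the case $p=1$. The main result of [1] is the convergence guarantee in its Theorems 1 and 2.

The proof in [1] writes a subgradient equation for each nonconvex subproblem and passes to the limit. This requires convergence of the weights, closedness of the subdifferential of the weighted nuclear norm as both matrix and weights vary, and a chain rule leading back to $F$. The first is taken from a result on Lipschitz functions, which does not cover an infinite slope at zero. The other two are asserted without proof. The chain rule is delicate: Section IV shows that it fails for the limiting subdifferential.

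Related analyses use more machinery or narrower assumptions. The standard tool is the subdifferential formula of Lewis and Sendov [4]. Its derivation was shortened in [5] using Moreau envelopes and the trace inequality with its equality case. Wang, Wang and Yang [6] combine that formula with the closed form of the subproblem to treat Schatten penalties. For the same penalties, Lu, Zhang and Lu [7] avoid the Clarke subdifferential of the subproblem by working with its explicit solution. The works [8], [9] obtain convergence of the whole sequence for smoothed penalties under further hypotheses.

The closest argument to ours is Theorem 1 of Razaviyayn, Hong and Luo [10], from which we borrow the idea of taking limits in an inequality between values. That theorem assumes a jointly continuous model with the same directional derivatives as the objective. Kinks violate both assumptions, and infinite weights violate the first.

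This paper makes two contributions.

- We obtain the descent property and the limiting subgradient equation of [1] from the single inequality (6), with no subdifferential calculus.
- We replace the chain rule by a direct argument. Each direction is split into a part within the column space of the accumulation point and a part orthogonal to it. The first part keeps the zero singular values at zero. The second leaves the nonzero ones fixed to first order.

Splittings of this kind are familiar from nuclear norm recovery [11]. We are not aware of their earlier use for this theorem.

Section II sets up the algorithm, Section III contains the proof, and Section IV shows why stationarity is understood in Clarke's sense. Section V concludes.

## II. Reweighted Minimization with Concave Penalties

### A. Supergradients and Stationary Points

Let $g$ satisfy A1. For $s>0$, the set $\partial g(s)$ of supergradients consists of the numbers $w$ with

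$$
g(\tau)\le g(s)+w(\tau-s)\qquad\text{for all }\tau\ge0. \tag{2}
$$

As in [1, Table I], the only supergradient at zero is $g'(0+)\in[0,\infty]$. With the convention $\infty\cdot0=0$, inequality (2) also holds at $s=0$. By concavity and monotonicity, supergradients are nonincreasing in $s$, and

$$
0\le w\le\frac{g(s)-g(0)}s\le g'(0+)\qquad\text{for }s>0,\ w\in\partial g(s). \tag{3}
$$

Since $F$ is continuous but need not be Lipschitz, we use the general definition of the Clarke subdifferential [12, Section 2.4]. A pair $(D,\alpha)$ is *Clarke tangent* to the epigraph of $F$ at $(X,F(X))$ if the following holds. For all sequences $t_l\downarrow0$ and $(Y_l,\beta_l)\to(X,F(X))$ with $\beta_l\ge F(Y_l)$, there exist $(D_l,\alpha_l)\to(D,\alpha)$ such that

$$
F(Y_l+t_lD_l)\le\beta_l+t_l\alpha_l. \tag{4}
$$

The set $\partial F(X)$ consists of all $G$ with $\langle G,D\rangle\le\alpha$ for every such pair. Thus $X$ is *stationary*, meaning $0\in\partial F(X)$, exactly when every Clarke tangent pair has $\alpha\ge0$. The partial subdifferential $\partial_jF$ is defined by freezing the other blocks.

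We call $X$ *Fréchet stationary* if it has the stronger property $F(Y)\ge F(X)-o(\|Y-X\|)$ as $Y\to X$.

### B. The IRNN Algorithm and Its Model

We use one index $a=(j,i)$ and write $\sigma_a(X)=\sigma_i(X_j)$ and $g_a=g_j$. Weights $w$ are *admissible at $X$* if $w_a\in\partial g_a(\sigma_a(X))$ for all $a$. Within each block, admissible weights are nonnegative and nondecreasing in $i$. They define the model

$$
Q_{X,w}(Y)=\sum_aw_a\big(\sigma_a(Y)-\sigma_a(X)\big)+\langle\nabla f(X),Y-X\rangle+\tfrac12\|Y-X\|_\mu^2,
$$

where $\mu_j>L_j$ for all $j$. The model takes values in $(-\infty,\infty]$ and vanishes at $Y=X$. It is lower semicontinuous and coercive, so it has a minimizer.

IRNN-PS chooses weights $w^k$ admissible at $X^k$ and takes any

$$
X^{k+1}\in\operatorname*{arg\,min}_Y\ Q_{X^k,w^k}(Y).
$$

The model separates over the blocks, so this is the parallel update of [1]. Adding A2 to the inequalities (2) gives, for any weights admissible at $X$,

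$$
F(Y)-F(X)+\tfrac12\|Y-X\|_{\mu-L}^2\le Q_{X,w}(Y). \tag{5}
$$

Note also that $\nabla f$ is continuous. Indeed, by A2, $\langle\nabla f(\cdot),D\rangle$ is the uniform limit of the continuous functions $(f(\cdot+tD)-f(\cdot))/t$ as $t\to0$.

Besides the singular value decomposition (SVD), we use two textbook facts [13].

- *Weyl's inequality:* $|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|$.
- *Schur's inequality:* the sum of any $q$ diagonal entries of a symmetric matrix is at least the sum of its $q$ smallest eigenvalues.

The next bound is a special case of a known variational formula for the weighted nuclear norm [14]. We include its proof.

**Lemma 1.** *Let $B\in\mathbb R^{r\times n}$, $r\le n$, have rows $b_1,\dots,b_r$, and let $0\le w_1\le\dots\le w_r<\infty$. Then $\sum_iw_i\sigma_i(B)\le\sum_iw_i\|b_i\|$.*

*Proof.* The matrix $S=(BB^T)^{1/2}$ has eigenvalues $\sigma_i(B)$, and $S_{ii}\le\|Se_i\|=\|b_i\|$. Schur's inequality therefore gives $\sum_{i\ge q}\sigma_i(B)\le\sum_{i\ge q}\|b_i\|$. Multiply by $w_q-w_{q-1}$, where $w_0=0$, and sum over $q$. ∎

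## III. Convergence Analysis and an Extension

### A. Descent

Apply (5) with $X^k$ and $X^{k+1}$, and use that $X^{k+1}$ minimizes the model. This gives

$$
F(X^{k+1})-F(X^k)+\tfrac12\|X^{k+1}-X^k\|_{\mu-L}^2\le Q_{X^k,w^k}(Y)\qquad\text{for all }Y. \tag{6}
$$

We use no other property of the update.

**Theorem 1.** *The iterates of IRNN-PS satisfy*

$$
F(X^k)-F(X^{k+1})\ge\sum_{j=1}^p\frac{\mu_j-L_j}2\|X_j^{k+1}-X_j^k\|^2 .
$$

*If $F$ is bounded below (in [1], $F\ge0$), then $X^{k+1}-X^k\to0$.*

*Proof.* Put $Y=X^k$ in (6) to get the inequality. Summing it over $k$ shows that the squared steps are summable. ∎

### B. Stationarity of Accumulation Points

If $F$ is coercive, as in [1, Theorem 2], then Theorem 1 makes the iterates bounded, so accumulation points exist. Coercivity has no other role.

**Theorem 2.** *Let $X$ be an accumulation point of the iterates of IRNN-PS.*

1. *There are weights $w$, admissible at $X$, with $Q_{X,w}\ge0$. In particular, $-\nabla_jf(X)$ is a proximal subgradient of $\sum_iw_{ji}\sigma_i(\cdot)$ at $X_j$.*
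2. *If each $g_j$ is differentiable at the nonzero singular values of $X_j$, then $X$ is Fréchet stationary.*
3. *In all cases $0\in\partial F(X)$, and $0\in\partial_jF(X)$ for every $j$.*

*Proof.* Write $s_a=\sigma_a(X)$.

**Part 1.** By monotonicity and continuity, $F(X^k)\to F(X)$. Hence (6) gives $\liminf_kQ_{X^k,w^k}(Y)\ge0$ for every $Y$. Pass to a subsequence with $X^k\to X$.

If $s_a>0$, then $w_a^k$ is eventually bounded by (3). Along a further subsequence $w_a^k\to w_a$, and taking limits in (2) gives $w_a\in\partial g_a(s_a)$. If $s_a=0$, put $w_a=g_a'(0+)$. Then $0\le w_a^k\le w_a$, so

$$
w_a^k\big(\sigma_a(Y)-\sigma_a(X^k)\big)\le w_a\sigma_a(Y).
$$

Comparing term by term along the subsequence gives

$$
Q(Y):=Q_{X,w}(Y)\ge\limsup_kQ_{X^k,w^k}(Y)\ge0 .
$$

**Part 2.** Let

$$
E(Y)=\sum_{s_a>0}\Big[g_a(s_a)+w_a\big(\sigma_a(Y)-s_a\big)-g_a(\sigma_a(Y))\Big]
$$

be the linearization error at the nonzero singular values. We show, without assuming differentiability of the penalties, that

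$$
F(Y)\ge F(X)-E(Y)-o(\|Y-X\|)\qquad\text{as }Y\to X. \tag{7}
$$

First let $Q(Y)<\infty$. For $s_a=0$ we have

$$
g_a(\sigma_a(Y))-g_a(0)=w_a\sigma_a(Y)+o(\|Y-X\|).
$$

For finite $w_a$ this follows from $w_a=g_a'(0+)$ and Weyl's inequality. For infinite $w_a$ it holds because $\sigma_a(Y)=0$. Thus $F(Y)-F(X)=Q(Y)-E(Y)+o(\|Y-X\|)$, and $Q\ge0$ gives (7).

For general $Y$, form $\bar Y$ by deleting from an SVD of each block the terms with $w_a=\infty$. These are trailing terms, and they have $s_a=0$. Hence $Q(\bar Y)<\infty$, $E(\bar Y)=E(Y)$, and

$$
\|Y-\bar Y\|\le\sum_{w_a=\infty}\sigma_a(Y)=O(\|Y-X\|).
$$

Let $K$ be a Lipschitz constant of $f$ near $X$. For $Y$ close to $X$,

$$
F(Y)-F(\bar Y)\ge\sum_{w_a=\infty}\big[g_a(\sigma_a(Y))-g_a(0)-K\sigma_a(Y)\big]\ge0,
$$

because these $g_a$ have infinite slope at zero. So (7) for $\bar Y$ implies (7) for $Y$.

Under the hypothesis of Part 2, Weyl's inequality gives $E(Y)=o(\|Y-X\|)$. Then (7) is Fréchet stationarity.

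**Part 3.** Let $(D,\alpha)$ be Clarke tangent at $(X,F(X))$. We must show that $\alpha\ge0$. Let the columns $u_{ji}$ of $U_j$ be orthonormal left singular vectors for the nonzero singular values of $X_j$. Split $D$ as

$$
D=T+N,\qquad T_j=U_jU_j^TD_j,\qquad X_j^TN_j=0,
$$

with $T_j=0$ if $X_j=0$.

The columns of $X_j+tT_j$ lie in the range of $U_j$. Its singular values are therefore those of $U_j^T(X_j+tT_j)$, followed by zeros. By Part 1 and Lemma 1, for every real $t$ we have $0\le Q(X+tT)\le\psi(t)$, where

$$
\psi(t)=\sum_{s_{ji}>0}w_{ji}\big(\|u_{ji}^T(X_j+tT_j)\|-s_{ji}\big)+t\langle\nabla f(X),T\rangle+\tfrac{t^2}2\|T\|_\mu^2 .
$$

Since $\|u_{ji}^TX_j\|=s_{ji}>0$, the function $\psi$ vanishes at $0$ and is differentiable there. As $\psi\ge0$, it follows that $\psi'(0)=0$. By (5),

$$
F(X-tT)\le F(X)+\psi(-t)=F(X)+o(t). \tag{8}
$$

Now apply (4) with $t=t_l=1/l$, $Y_l=X-tT$ and $\beta_l=F(Y_l)$. The resulting points $Z=Y_l+tD_l$ satisfy

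$$
Z=X+tN+o(t),\qquad F(Z)\le F(X-tT)+t\alpha+o(t). \tag{9}
$$

Because $X_j^TN_j=0$, we have $Z_j^TZ_j=X_j^TX_j+o(t)$. Weyl's inequality for these matrices gives $\sigma_a(Z)^2=s_a^2+o(t)$. Hence $\sigma_a(Z)=s_a+o(t)$ whenever $s_a>0$. A concave function is locally Lipschitz on $(0,\infty)$, so $E(Z)=o(t)$. Combining (7), (9) and (8),

$$
F(X)-o(t)\le F(Z)\le F(X)+t\alpha+o(t).
$$

Thus $\alpha\ge0$, which proves $0\in\partial F(X)$.

Finally, $Q\ge0$ and (5) remain true when all blocks except the $j$-th are frozen at $X$. The same argument then gives $0\in\partial_jF(X)$. ∎

Seven of the eight penalties in [1, Table I] are differentiable on $(0,\infty)$. For them the proof ends with Part 2. Lemma 1 and Part 3 are needed only for kinks, such as that of the capped $L_1$ penalty.

### C. Penalties That Depend on the Index

The proofs used the equality $g_{ji}=g_j$ only to ensure that admissible weights are nondecreasing within a block. Both theorems therefore hold for any penalties $g_{ji}$ that satisfy A1 and have this ordering property. This covers the extension in [1, Section III-A], including the truncated nuclear norm.

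## IV. An Example

The paper [1] cites Clarke but does not define the subdifferential of $F$. The following example shows that its theorem cannot be read in the stronger Fréchet or limiting sense. The limiting subdifferential consists of the limits of Fréchet subgradients at nearby points.

Take one $1\times1$ block, any $\mu>1$, and the coercive objective

$$
F(x)=\min\{|x|,1\}+\tfrac12\big(x-\tfrac32\big)^2 .
$$

At $x=1$ the weight $\frac12$ is admissible, and the model is

$$
Q(y)=\tfrac12(|y|-y)+\tfrac\mu2(y-1)^2 .
$$

Its unique minimizer is $1$, so $x^k\equiv1$ is a run of IRNN. The left and right derivatives of $F$ at $1$ are $\frac12$ and $-\frac12$. The Fréchet subdifferential there is empty, the limiting one is $\{-\frac12,\frac12\}$, and the Clarke one is $[-\frac12,\frac12]$. Only the last contains zero.

The convention $\partial g(0)=\{g'(0+)\}$ is also needed. The weight $2$ satisfies (2) at $s=0$, and allowing it would make $x^k\equiv0$ a run. However, $\partial F(0)=[-\frac52,-\frac12]$ does not contain zero.

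## V. Conclusions and Future Work

We proved the convergence theorem of [1] for all of its penalties and any number of blocks. The algorithm enters only through inequality (6), and the matrix analysis reduces to the SVD and the inequalities of Weyl and Schur. The proof also gives Fréchet stationarity whenever no nonzero singular value of the accumulation point lies at a kink. A natural next question is which rules for choosing the weights near a kink secure this stronger conclusion in all cases.

## References

[1] C. Lu, J. Tang, S. Yan and Z. Lin, "Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm," *IEEE Trans. Image Process.*, vol. 25, 2016. arXiv:1510.06895.

[2] C. Lu, J. Tang, S. Yan and Z. Lin, "Generalized nonconvex nonsmooth low-rank minimization," *CVPR*, 2014. arXiv:1404.7306.

[3] E. J. Candès, M. B. Wakin and S. P. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

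[4] A. S. Lewis and H. S. Sendov, "Nonsmooth analysis of singular values," Parts I and II, *Set-Valued Anal.*, vol. 13, 2005.

[5] D. Drusvyatskiy and C. Kempton, "Variational analysis of spectral functions simplified," arXiv:1506.05170, 2015.

[6] H. Wang, Y. Wang and X. Yang, "Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization," arXiv:2406.15713, 2024.

[7] Z. Lu, Y. Zhang and J. Lu, "$\ell_p$ regularized low-rank approximation via iterative reweighted singular value minimization," *Comput. Optim. Appl.*, vol. 68, 2017. Earlier version: arXiv:1401.0869.

[8] T. Sun, H. Jiang and L. Cheng, "Convergence of proximal iteratively reweighted nuclear norm algorithm for image processing," *IEEE Trans. Image Process.*, vol. 26, 2017.

[9] Z. Chen, "Efficient rank minimization via solving non-convex penalties by iterative shrinkage-thresholding algorithm," arXiv:1809.05292, 2018.

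[10] M. Razaviyayn, M. Hong and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optim.*, vol. 23, 2013. arXiv:1209.2385.

[11] B. Recht, M. Fazel and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[14] J. P. Iglesias, C. Olsson and M. Valtonen Örnhag, "Accurate optimization of weighted nuclear norm for non-rigid structure from motion," *ECCV*, 2020. arXiv:2003.10281.
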